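\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\df}{d_{\mathrm{frac}}}

\begin{document}

\title{The fractional distance of binary linear codes: limits of check node merging and equivalence with local correction}
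\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the fractional distance can be for a binary linear code of length $N$ and fixed positive rate. The code is arbitrary, and so is its Tanner graph, provided that the constituent codes are linear and there are no hidden variable nodes. We prove four results. First, if a variable shares constraint nodes with at most $\Delta$ variables on average, then the fractional distance is $O(N^{1-a/\log\Delta})$, where $a>0$ depends only on the rate. For rates below one and large $\Delta$ this is tight up to the constants. Second, if the graph has any number of constraint nodes, each formed by merging at most $m$ dual codewords of any weight, then the fractional distance is $O(mN/\log N)$. Both bounds extend to the linear programming bounds on the minimum distance that are obtained by fixing a few code bits. Third, the largest fractional distance of a code over all its parity-check matrices lies between $2N/(3q)$ and $N/q$, where $q$ is the smoothness of its best local corrector. This yields parity-check matrices with fractional distance $N^{1-o(1)}$ at every rate below one. Finally, redundant rows are necessary for this: with at most $(1-R)N$ rows, for fixed $R>0$, the fractional distance is $O(\sqrt N)$.
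\end{abstract}

\section{Introduction}

The linear programming (LP) decoder of Feldman, Wainwright and Karger~\cite{FWK} replaces the convex hull of a code by a larger polytope, read off from a Tanner graph. The least weight of a nonzero vertex of this polytope is called the fractional distance. It bounds the minimum distance from below, and for low-density parity-check (LDPC) codes it can be computed in polynomial time. Burshtein and Goldenberg~\cite{BG} developed this into a set of tools for certifying the distance of a specific code. They obtained larger bounds by fixing the local codewords of one or two constraint nodes. They also tightened the polytope by merging check nodes, which turns the code into a generalized LDPC (GLDPC) code. A node formed from $m$ checks is processed on a trellis with at most $2^m$ states~\cite{Wolf}. If all the checks are merged, the bounds become exact.

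One would like to know whether such tools can show, with nodes of moderate complexity, that a code is asymptotically good. Logarithmic girth gives a fractional distance that grows as a power of the block length $N$~\cite{FWK}. On the other hand, the canonical completion of Koetter and Vontobel~\cite{KV} shows that the growth is sublinear for regular LDPC codes. Their argument lets the coordinates of a point decay with the distance from a root. It needs small degrees, and it needs constituent codes that permit the decay, so it does not cover arbitrary merged nodes or redundant checks of arbitrary weight. Kashyap~\cite{Kashyap} proved that redundant checks cannot make the polytope of an asymptotically good code exact, which leaves open whether its fractional distance can be linear. Other known limitations of tightened relaxations concern decoding thresholds of random or expanding graphs~\cite{BA,GL}.

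We answer the question in the negative for all binary linear codes of rate at least $R>0$, represented without hidden variable nodes, when the nodes have neighborhoods of size $N^{o(1)}$ or consist of $o(\log N)$ checks each. Constants in this section may depend on $R$.

First, suppose that a variable shares constraint nodes with at most $\Delta$ variables on average. We show that the fractional distance is $O(N^{1-a/\log\Delta})$, whatever the constituent codes are. Codes on Ramanujan graphs attain a bound of the same form. Linear fractional distance therefore requires $\Delta=N^{\Omega(1)}$, and such a $\Delta$ suffices.

Second, we drop all restrictions on the degrees and on the number of nodes. Even if every set of $m$ dual codewords is merged into a node, the fractional distance is $O(mN/\log N)$. Thus linear fractional distance requires $2^m=N^{\Omega(1)}$. Both upper bounds are proved for a larger quantity, which allows code bits to be fixed as in~\cite{BG}.

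Third, for plain parity-check matrices we identify the best fractional distance of each code within a factor of $3/2$. It is $N$ divided by the smoothness of the code, a parameter from the theory of locally decodable codes~\cite{KT}. To our knowledge this connection is new. With the locally correctable codes of Kopparty, Meir, Ron-Zewi and Saraf~\cite{KMRS}, it gives fractional distance $N^{1-o(1)}$ at every rate below one, and $N^{1-\epsilon}$ with bounded row and column weights.

Finally, we observe that with at most $(1-R)N$ parity checks the largest possible fractional distance has order $\sqrt N$.

The first two results share a construction. We pass to a subcode in which few short dependencies run through any position. We then show that the convex hull of this subcode permits a drop by a constant factor across the boundary of suitable sets. The decay in the canonical completion is thereby supplied by the rate of the code, with no assumption on its constituents.

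Section~\ref{sec:prelim} defines the bounds under study. Sections~\ref{sec:subcode} and~\ref{sec:stair} give the construction. The four results are proved in Sections~\ref{sec:degree}--\ref{sec:sqrt}, in the order above, and Section~\ref{sec:conclusion} concludes.

\section{LP bounds on the distance of GLDPC codes}\label{sec:prelim}

Let $\cC\neq\{\bzero\}$ be a binary linear code with position set $\cI$, where $|\cI|=N\ge2$. A Tanner graph for $\cC$ has a set $\cJ$ of constraint nodes. Node $j$ has a set of neighbors $\cN_j\subseteq\cI$ and a binary linear constituent code $\cC_j$ on $\cN_j$, and
\[
\cC=\{\bc\in\GF^{\cI}:\ \bc_{\cN_j}\in\cC_j\ \text{ for all } j\in\cJ\}.
\]
All variable nodes are code bits, and we assume that each has a neighbor. The fundamental polytope is
\[
\cQ=\{\bx\in[0,1]^{\cI}:\ \bx_{\cN_j}\in\conv(\cC_j)\ \text{ for all } j\in\cJ\}.
\]
Merging nodes and adding redundant checks both produce another graph of this kind. We measure a graph by
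\[
m=\max_{j\in\cJ}\,(|\cN_j|-\dim\cC_j),\qquad
\Delta_i=\Big|\bigcup_{j:\,i\in\cN_j}\cN_j\Big| .
\]
We write $\bx(S)=\sum_{i\in S}x_i$ and $|\bx|=\bx(\cI)$. Logarithms are natural.

The fractional distance $\df$ is the minimum of $|\bx|$ over the nonzero vertices of $\cQ$. For $1\le k\le N$ define
\begin{equation}\label{eq:lk}
l_k=\min_{\bc\in\cC\setminus\{\bzero\}}\ \ \max_{P\subseteq\cI,\ |P|\le k}\ \ \min\{|\bx|:\ \bx\in\cQ,\ \bx_P=\bc_P\}.
\end{equation}
Consider any procedure that covers the nonzero codewords by cases, fixes at most $k$ bits in each case, and bounds the weight in that case by an LP over $\cQ$. Its output is at most $l_k$, since some case must contain the codeword that attains the outer minimum in~\eqref{eq:lk}. In particular, if all constraint degrees are at most $d\le N/2$, then the lower bound of~\cite[Algorithm 2]{BG} is at most $l_d$, and that of the bar method of~\cite{BG} is at most $l_{2d}$.

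For a plain parity-check matrix, $\cQ$ is described~\cite{FWK} by $0\le x_i\le1$ and
\begin{equation}\label{eq:odd}
\bx(\cN_j\setminus S)+\sum_{i\in S}(1-x_i)\ge1,\qquad j\in\cJ,\ S\subseteq\cN_j,\ |S|\text{ odd}.
\end{equation}
The inequalities with $|S|=1$ read
\begin{equation}\label{eq:cone}
x_i\le\bx(\cN_j\setminus\{i\}),\qquad j\in\cJ,\ i\in\cN_j .
\end{equation}
The following facts are standard.

\begin{lemma}\label{lem:basic}
(a) Every $\bx\in\cQ$ satisfies $|\bx|\ge\df\|\bx\|_\infty$. Consequently $\df\le l_1\le l_2\le\dots\le d_{\min}$.

(b) For a plain parity-check matrix, $|\bx|\ge\df\|\bx\|_\infty$ holds for every $\bx\ge\bzero$ that satisfies~\eqref{eq:cone}. Moreover, every nonzero vertex of $\cQ$ has $\|\bx\|_\infty\ge2/3$.
\end{lemma}

\begin{IEEEproof}
Write $\bx$ as a convex combination of vertices. The nonzero vertices receive total weight at least $\|\bx\|_\infty$, which gives the first claim. To obtain $\df\le l_1$, take $P=\{i\}$ with $c_i=1$ in~\eqref{eq:lk}. To obtain $l_k\le d_{\min}$, take $\bx=\bc$.

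For (b), note that the inequalities $x_i\le1$, and those in~\eqref{eq:odd} with $|S|\ge3$, are strict when $\|\bx\|_\infty<2/3$. Hence a small multiple of any nonnegative solution of~\eqref{eq:cone} lies in $\cQ$. Also, if $\bx\in\cQ$ and $0<\|\bx\|_\infty<2/3$, then $(1\pm\epsilon)\bx\in\cQ$ for small $\epsilon$, so $\bx$ is not a vertex.
\end{IEEEproof}

We will use three results from matroid theory. Let a finite set $E$ index a family of vectors, and let $\rho(S)$ be the rank of the vectors indexed by $S$. A circuit is a minimal dependent set.
\begin{itemize}
\item[(M1)] $E$ can be partitioned into $n$ independent sets, possibly empty, if $|S|\le n\rho(S)$ for all $S\subseteq E$~\cite{Edm1}.
\item[(M2)] $E$ contains $K$ disjoint bases if $|E\setminus S|\ge K(\rho(E)-\rho(S))$ for all $S\subseteq E$~\cite{Edm2}.
\item[(M3)] Being equal or lying in a common circuit is an equivalence relation on $E$~\cite[Section 4.1]{Oxley}.
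\end{itemize}

\section{A subcode with few short dependencies}\label{sec:subcode}

A code of positive rate may contain a bit that is repeated many times, or a bit that lies in a very large number of short checks. In this section we remove all such bits at a small cost in dimension.

For a linear code $\cB$, let $\bg_i$, $i\in\cI$, be the columns of a generator matrix, and let $V=\{i:\bg_i\ne\bzero\}$ be the support of $\cB$. Rank, independence and circuits refer to these columns. Thus $X$ is independent in $\cB$ exactly when the words of $\cB$ take all $2^{|X|}$ values on $X$.

\begin{proposition}\label{prop:subcode}
Let $\cC_0$ be a binary linear code of length $N$ and let $\lambda\ge2$ be an integer. There is a subcode $\cB$ with $\dim\cB\ge\dim\cC_0-3N/\lambda$ that has the following properties.

(a) $|S|\le\lambda\rho(S)$ for all $S\subseteq V$.

(b) For all $i\in V$ and $s\ge1$, at most $(2\lambda)^s$ positions are equal to $i$ or lie with $i$ in a circuit of size at most $s$.
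\end{proposition}

\begin{IEEEproof}
For a subcode $\cB\subseteq\cC_0$ define
\[
\Phi(\cB)=\sum_{X\text{ independent in }\cB}(2/\lambda)^{|X|}.
\]
Then $1\le\Phi(\cB)\le(1+2/\lambda)^N\le2^{3N/\lambda}$. Choose $\cB$ to minimize $\Phi(\cB)/|\cB|$. Comparison with $\cC_0$ gives the bound on the dimension.

Let $\cB^S$ be the subcode of $\cB$ that vanishes on $S$. It has codimension $\rho(S)$, so by minimality
\begin{equation}\label{eq:min}
\Phi(\cB^S)\ge2^{-\rho(S)}\Phi(\cB).
\end{equation}
Suppose that $Y\subseteq S$ is independent in $\cB$ and that $X$ is independent in $\cB^S$. Then $X$ is disjoint from $S$, and $Y\cup X$ is independent in $\cB$. Indeed, we can prescribe the values on $Y$, and then adjust those on $X$ by adding a word of $\cB^S$.

To prove (a), suppose that $S\subseteq V$ is a minimal set with $|S|>\lambda\rho(S)$, and let $r=\rho(S)\ge1$. An independent subset of $S$ of size $t<r$ spans a proper subset of $S$, and hence at most $\lambda t$ of its elements. It can therefore be extended inside $S$ in more than $\lambda(r-t)$ ways. So $S$ has more than $\lambda^r r!$ ordered bases, and more than $\lambda^r$ bases $Y$. Counting the sets $Y\cup X$ and using~\eqref{eq:min}, we get the contradiction
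\[
\Phi(\cB)>\lambda^r(2/\lambda)^r\,\Phi(\cB^S)\ge\Phi(\cB).
\]

To prove (b), let $\cT_i$ be the family of independent sets $Y$ with $\sum_{h\in Y}\bg_h=\bg_i$. Let $Y\in\cT_i$ and let $X$ be independent in $\cB^Y$. The independent set $Y\cup X$ determines $Y$, because $\bg_i$ has a unique expansion in it. Hence
\[
\sum_{Y\in\cT_i}(2/\lambda)^{|Y|}\,\Phi(\cB^Y)\le\Phi(\cB).
\]
By~\eqref{eq:min} this implies $\sum_{Y\in\cT_i}\lambda^{-|Y|}\le1$. So $\cT_i$ has at most $\lambda^s$ members of size at most $s$, and they cover at most $s\lambda^s\le(2\lambda)^s$ positions. Now $\{i\}\in\cT_i$, and deleting $i$ from a circuit through $i$ gives a member of $\cT_i$. This proves (b).
\end{IEEEproof}

That many short checks force a low rate is a familiar principle~\cite{KT,DK}. The form needed here counts all short circuits, including overlapping ones, at every position of one subcode.

From now on $\cB$ is as in Proposition~\ref{prop:subcode}. Call $F\subseteq V$ \emph{saturated} if
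\begin{equation}\label{eq:sat}
|S|\le2\lambda\big(\rho(F\cup S)-\rho(F)\big)\qquad\text{for all }S\subseteq V\setminus F.
\end{equation}

\begin{lemma}\label{lem:sat}
Every $A\subseteq V$ is contained in a saturated set $F$ with $|F|\le2\lambda|A|$.
\end{lemma}

\begin{IEEEproof}
Let $F$ maximize $|F|-2\lambda\rho(F)$ subject to $A\subseteq F\subseteq V$. Comparison with $F\cup S$ gives~\eqref{eq:sat}. Proposition~\ref{prop:subcode}(a) and comparison with $A$ give
$-|F|\ge|F|-2\lambda\rho(F)\ge-2\lambda|A|$.
\end{IEEEproof}

\section{Construction of low weight points}\label{sec:stair}

\subsection{A single step}

Set
\[
\theta=1-\frac1{16\lambda^2}.
\]
The center of $\conv(\cB)$ equals $1/2$ on $V$. The next lemma lowers it by the factor $\theta$ outside a saturated set, and leaves it unchanged inside. The proof uses Riesz products in the manner of the theory of Sidon sets, where finite unions of independent sets are known to allow such interpolation~\cite{Drury}.

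\begin{lemma}\label{lem:step}
If $F$ is saturated, then $\conv(\cB)$ contains the vector that equals $1/2$ on $F$, equals $\theta/2$ on $V\setminus F$, and vanishes outside $V$.
\end{lemma}

\begin{IEEEproof}
Let $W$ be the span of the columns in $F$. Let $E\subseteq V\setminus F$ contain one position for each distinct column that occurs in $V\setminus F$. Put $n=2\lambda$ and $\epsilon=1/(2n)$. By~\eqref{eq:sat} and (M1), $E$ has a partition $E_1,\dots,E_n$ such that the columns in each part are independent modulo $W$.

For $\ba\in[0,\epsilon]^E$ define a function of the message $\bu$ by
\[
f_{\ba}(\bu)=\frac1n\sum_{t=1}^n\ \prod_{h\in E_t}\big(1+a_h(-1)^{\langle\bu,\bg_h\rangle}\big).
\]
It is nonnegative, and by independence its average over $\bu$ is $1$. Draw $\bu$ with density $f_{\ba}$ relative to the uniform distribution, and let $c_i=\langle\bu,\bg_i\rangle$. Expanding the products gives
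\begin{equation}\label{eq:bias}
\mathbb E(-1)^{c_i}=\frac1n\sum_{t=1}^n\ \sum_{\substack{Y\subseteq E_t\\ \sum_{h\in Y}\bg_h=\bg_i}}\ \prod_{h\in Y}a_h .
\end{equation}
Each inner sum has at most one term.

If $i\in F$, then $\bg_i\in W\setminus\{\bzero\}$, so all inner sums are empty and $\mathbb Ec_i=1/2$. If $i\in E$, the part containing $i$ contributes $a_i$. Every other part contributes either zero or a product of at least two factors, since the columns in $E$ are distinct and nonzero. Thus~\eqref{eq:bias} equals $(a_i+b_i(\ba))/n$, where $b_i$ is continuous and
\[
0\le b_i(\ba)\le n\epsilon^2=\epsilon/2 .
\]
The map $\ba\mapsto(\epsilon/2-b_i(\ba))_{i\in E}$ sends $[0,\epsilon]^E$ into itself, so it has a fixed point by Brouwer's theorem. At this point~\eqref{eq:bias} equals $\epsilon/(2n)=1-\theta$ for all $i\in E$. Hence $\mathbb Ec_i=\theta/2$ on $E$, and therefore on all of $V\setminus F$.
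\end{IEEEproof}

\subsection{A sequence of steps}

Fix $\bc\in\cB$ and $P\subseteq\cI$ with $|P|\le k$. Let $F_0$ be the set of $i\in V$ such that $\bg_i$ is spanned by the columns in $P$. Proposition~\ref{prop:subcode}(a) gives $|F_0|\le\lambda k$. Let $T\ge0$, and consider a chain
\[
\emptyset=F_{-1}\subseteq F_0\subseteq F_1\subseteq\dots\subseteq F_T\subseteq F_{T+1}=V
\]
in which $F_1,\dots,F_T$ are saturated. Define
\begin{equation}\label{eq:x}
x_i=\begin{cases}
c_i, & i\in F_0,\\
\theta^{t-1}/2, & i\in F_t\setminus F_{t-1},\quad1\le t\le T+1,\\
0, & i\notin V.
\end{cases}
\end{equation}
Then $\bx_P=\bc_P$.

Let $\bz^{(0)}$ be the average of the words of $\cB$ that agree with $\bc$ on $P$. It equals $\bc$ on $F_0$ and $1/2$ on $V\setminus F_0$. For $1\le t\le T$, let $\bz^{(t)}$ be the vector given by Lemma~\ref{lem:step} for $F_t$. Also put $\by^{(0)}=\bx$, and $\by^{(t)}=\theta^{1-t}\bx$ for $1\le t\le T+1$. Then, for $0\le t\le T$,
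\begin{equation}\label{eq:window}
\bz^{(t)}\in\conv(\cB),\qquad \by^{(t)}=\bz^{(t)}\ \text{ on }F_{t+1}\setminus F_{t-1}.
\end{equation}
Since $\bzero\in\cB$, the vector $\bx$ agrees with a point of $\conv(\cB)$ on any two consecutive layers of the chain. In the next two sections we choose the chain so that $\bx\in\cQ$.

\section{A tight bound in terms of the neighborhood size}\label{sec:degree}

\begin{theorem}\label{thm:degree}
Let $\cC$ be a binary linear code of rate at least $R>0$, and let $\lambda=\lceil8/R\rceil$. For every Tanner graph of $\cC$ with $\sum_i\Delta_i\le\Delta N$, and every $1\le k\le N$,
\[
\df\le l_k\le3\lambda N\Big(\frac kN\Big)^{\gamma},\qquad\text{where}\quad
\gamma=\frac1{16\lambda^2\log(\lambda^2\Delta)} .
\]
\end{theorem}

\begin{IEEEproof}
At most $RN/2$ positions have $\Delta_i>2\Delta/R$. Let $\cC_0$ be the subcode that vanishes on them, and apply Proposition~\ref{prop:subcode}. Then $\dim\cB\ge RN/2-3RN/8>0$. Fix a nonzero $\bc\in\cB$, and let $P$ be any set of at most $k$ positions.

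Put $G=\lambda^2\Delta$ and $T=\lfloor\log(N/k)/\log G\rfloor$. For $0\le t<T$, obtain $F_{t+1}$ by applying Lemma~\ref{lem:sat} to the set of positions in $V$ that share a constraint node with a position in $F_t$. Then $|F_{t+1}|\le2\lambda(2\Delta/R)|F_t|\le G|F_t|$. Hence $|F_t|\le\lambda kG^t$ for $t\le T$.

Let $\bx$ be given by~\eqref{eq:x}. For each node $j$, the set $\cN_j\cap V$ lies in $F_{t+1}\setminus F_{t-1}$ for some $0\le t\le T$. By~\eqref{eq:window}, $\bx$ agrees on $\cN_j$ with a point of $\conv(\cB)$. So $\bx\in\cQ$. Since $\theta\ge15/16$ and $G\theta\ge2$,
\[
|\bx|\le\lambda k\sum_{t=0}^T(G\theta)^t+\frac N2\theta^T
\le\Big(2\lambda+\frac12\Big)N\theta^T\le3\lambda N\theta^{T+1}.
\]
Finally, $T+1>\log(N/k)/\log G$ and $\log(1/\theta)\ge1/(16\lambda^2)$, so $\theta^{T+1}\le(k/N)^\gamma$.
\end{IEEEproof}

To show that the dependence on $\Delta$ is correct, we use the codes of Tanner~\cite{Tanner} and of Sipser and Spielman~\cite{SS}. For every $D\ge3$ and every even $n$ there is a $D$-regular bipartite multigraph on $n$ vertices whose adjacency eigenvalues, apart from one copy of each of $\pm D$, have absolute value at most $2\sqrt{D-1}$~\cite{MSS}. Place a code bit on each of its $N=nD/2$ edges. At each vertex place a constituent code of length $D$ and rate at least $(1+R)/2$. Counting checks shows that the resulting code has rate at least $R$.

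\begin{lemma}\label{lem:mix}
Let $D\ge16$ and $q\ge1$. Let $\bx\ge\bzero$ be a vector on the edges of this multigraph, and let $y_v$ be its average over the edges at $v$. If $x_e\le qy_v$ whenever $e$ is incident to $v$, then
\[
|\bx|\ge\frac{\|\bx\|_\infty}{3q^2}\,N^{1-4\log q/\log D}.
\]
\end{lemma}

\begin{IEEEproof}
Let $A$ be the adjacency matrix divided by $D$. Bounding each edge at $v$ by means of its other endpoint gives $\by\le qA\by$. Hence $\by\le q^tA^t\by$ for all $t$. Take $t=\lceil4\log N/\log D\rceil$. The nontrivial eigenvalues of $A$ have absolute value at most $2/\sqrt D\le D^{-1/4}$, so every entry of $A^t$ is at most $2/n+D^{-t/4}\le3/n$. The average of $\by$ is $|\bx|/N$. Therefore
$\|\bx\|_\infty\le q\|\by\|_\infty\le3q^{t+1}|\bx|/N$.
\end{IEEEproof}

\begin{proposition}\label{prop:tight}
For every $0<R<1$ there are constants $b,b',D_0>0$ with the following property. For every $D\ge D_0$ and every multiple $N$ of $D$, some code of length $N$ and rate at least $R$ has a Tanner graph with all $\Delta_i\le2D$ and
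\[
\df\ge b'N^{1-b/\log D}.
\]
\end{proposition}

\begin{IEEEproof}
For large $D$, the Gilbert--Varshamov bound provides constituents of rate at least $(1+R)/2$ and distance at least $\delta D$, where $\delta=\delta(R)>0$. Every local codeword satisfies $x_e\le y_v/\delta$, and hence so does every point of $\cQ$.

Let $\bx$ be a nonzero vertex of $\cQ$. Suppose that at every node it is a convex combination of local codewords that gives the zero word positive weight. Then $(1\pm\epsilon)\bx\in\cQ$ for small $\epsilon$, which is impossible. So at some node $\bx$ is a combination of nonzero words only, and $\|\bx\|_\infty\ge\delta$. Now apply Lemma~\ref{lem:mix} with $q=1/\delta$.
\end{IEEEproof}

\emph{Discussion.} With bounded degrees, the bounds of~\cite{BG} fall short of the minimum distance by a power of $N$ on every asymptotically good family. Fixing more bits helps only slowly, since for bounded $\Delta$ a linear value of $l_k$ requires $k=\Omega(N)$. This is a limitation of the relaxation $\cQ$, and not of efficient certificates in general. For fixed large $D$, an eigenvalue computation certifies that the codes of Proposition~\ref{prop:tight} have linear distance~\cite{SS}. Positive rate is essential in Theorem~\ref{thm:degree}, as the repetition code shows.

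\section{A bound for arbitrary merged redundant checks}\label{sec:merge}

Theorem~\ref{thm:degree} gives no information once many long redundant checks are added. In this section we restrict only the number of checks in a node.

\begin{theorem}\label{thm:merge}
For every $R>0$ there is a constant $A$ with the following property. Let $\cC$ be a binary linear code of rate at least $R$, with a Tanner graph in which every constituent code is defined by at most $m$ parity checks, $m\ge1$. Then, for every $1\le k\le N$,
\[
l_k\le\frac{A(m+k)N}{\log N}.
\]
In particular, $\df\le2AmN/\log N$.
\end{theorem}

The proof needs a way to discard the long checks of a node. Let $\cD$ be a linear space of binary words supported in a set $U$. Call $\by\in[0,1]^U$ \emph{$\cD$-feasible} if it is the mean of a random binary word orthogonal to $\cD$. This property depends only on the entries of $\by$ in the support of $\cD$. It is preserved when $\by$ is multiplied by a number in $[0,1]$. Let $\cD_S$ denote the space of words of $\cD$ that are supported in $S$.

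\begin{lemma}\label{lem:local}
Let $\dim\cD\le m$, and let $K\ge3$ be an integer. Suppose that $\by\in[0,1]^U$ satisfies $1/K\le y_i\le1-1/K$ outside a set $S_0\subseteq U$. There is a set $S\subseteq U$ with $|S|\le|S_0|+mK$ such that $\by$ is $\cD$-feasible whenever it is $\cD_S$-feasible.
\end{lemma}

\begin{IEEEproof}
Let $S$ maximize $K\dim\cD_S-|S|$ subject to $S_0\subseteq S\subseteq U$. Comparison with $S_0$ gives the bound on $|S|$.

Let the rows of a matrix $H$ complete a basis of $\cD_S$ to a basis of $\cD$. For $X\subseteq U\setminus S$, the columns of $H$ in $X$ have rank $\dim\cD-\dim\cD_{U\setminus X}$. In particular, $H$ has full row rank on $U\setminus S$. Comparison of $S$ with $U\setminus X$ gives
\[
|(U\setminus S)\setminus X|\ge K(\dim\cD_{U\setminus X}-\dim\cD_S).
\]
By (M2), there are disjoint sets $B_1,\dots,B_K\subseteq U\setminus S$, each of which indexes an invertible square submatrix of $H$.

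Suppose that $\by$ is $\cD_S$-feasible, and draw a word on $S$ that is orthogonal to $\cD_S$ and has mean $\by_S$. Draw the other bits independently. A bit in one of the sets $B_t$ gets mean $(y_i-1/K)/(1-2/K)$, and any other bit gets mean $y_i$. Next choose a uniformly random ordered pair $t\ne t'$. Overwrite the bits in $B_t$ by fresh uniform bits. Then overwrite the bits in $B_{t'}$ by the unique values that satisfy the checks in $H$.

The resulting word is orthogonal to $\cD$. The bits in $B_t$ contribute a uniform syndrome, so the new bits in $B_{t'}$ are uniform as well. Each bit in $B_1\cup\dots\cup B_K$ is thus replaced by a uniform bit with probability $2/K$. Its final mean is $y_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:merge}]
Apply Proposition~\ref{prop:subcode} to $\cC$ with $\lambda=\lceil8/R\rceil$. Fix a nonzero $\bc\in\cB$, and let $P$ be any set of at most $k$ positions. The integer $T\ge0$ is chosen at the end. Put
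\[
K_t=\lceil2\theta^{\,t-T-1}\rceil\quad(0\le t\le T),\qquad
s_0=mK_0+\lambda k,\qquad s_t=mK_t\quad(1\le t\le T).
\]
Note that $K_t\ge3$. For $0\le t<T$, take $F_t$ together with all circuits of size at most $s_t$ that meet it, and apply Lemma~\ref{lem:sat} to obtain $F_{t+1}$. Let $\bx$ and $\by^{(t)}$ be as in Section~\ref{sec:stair}.

We prove the following claim by downward induction on $t=T+1,T,\dots,0$.

\emph{Claim.} If $\cD\subseteq\cB^\perp$ has dimension at most $m$ and is supported in $U_t=V\setminus F_{t-1}$, then the restriction of $\by^{(t)}$ to $U_t$ is $\cD$-feasible.

For $t=T+1$ all entries equal $1/2$, and a uniform word of $\cB$ has this mean. Now let $t\le T$. On $U_t\setminus F_0$ the entries of $\by^{(t)}$ lie between $\theta^{T+1-t}/2$ and $1/2$, and hence between $1/K_t$ and $1-1/K_t$. Apply Lemma~\ref{lem:local} with $K=K_t$, taking $S_0=F_0$ if $t=0$ and $S_0=\emptyset$ otherwise. It remains to prove $\cD_S$-feasibility for a set $S\subseteq U_t$ with $|S|\le s_t$.

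Apply (M3) to the columns $\bg_i$, $i\in S$. Let $S'$ be the union of the equivalence classes that meet $F_t$, and let $S''=S\setminus S'$. All circuits in $S$ have size at most $s_t$, so
\[
S'\subseteq F_{t+1}\setminus F_{t-1},\qquad S''\subseteq U_{t+1}.
\]
The support of a word of $\cD_S$ is a disjoint union of circuits, and each of these lies in $S'$ or in $S''$. Hence the projections $\cD'$ and $\cD''$ of $\cD_S$ onto $S'$ and $S''$ are subspaces of $\cB^\perp$, of dimension at most $m$.

By~\eqref{eq:window}, $\by^{(t)}$ is $\cD'$-feasible. It equals $\theta\by^{(t+1)}$ if $t\ge1$ and $\by^{(1)}$ if $t=0$, so it is $\cD''$-feasible by the induction hypothesis. Drawing words independently on $S'$ and $S''$ shows that it is feasible for $\cD'\oplus\cD''$, which contains $\cD_S$. This proves the claim.

Consider now a node $j$, and let $\cD$ be the projection of $\cC_j^\perp$ onto $V$. Since $\cB$ vanishes outside $V$, we have $\cD\subseteq\cB^\perp$. The vector $\bx$ also vanishes outside $V$, so the claim for $t=0$ gives $\bx_{\cN_j}\in\conv(\cC_j)$. Thus $\bx\in\cQ$.

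It remains to bound the weight. By Proposition~\ref{prop:subcode}(b) and Lemma~\ref{lem:sat}, we have $|F_{t+1}|\le(2\lambda)^{s_t+1}|F_t|$ for $t<T$. Also $|F_0|\le\lambda k$ and $\sum_tK_t\le3\theta^{-T-1}/(1-\theta)$. So there is a constant $A_1$, depending only on $\lambda$, such that
\[
|F_T|\le\exp\big(A_1(m+k)\theta^{-T}\big).
\]
Put $u=\log N/(2A_1(m+k))$. If $u<1$, the theorem follows from $l_k\le N$. Otherwise let $T$ be the largest integer with $\theta^{-T}\le u$. Then $|F_T|\le\sqrt N$ and $\theta^T/2\le\theta^{T+1}<1/u$. Therefore
\[
|\bx|\le\sqrt N+\frac Nu\le\frac{(2A_1+1)(m+k)N}{\log N},
\]
and we may take $A=2A_1+1$.
\end{IEEEproof}

\section{Fractional distance and local correction}\label{sec:lcc}

We now turn to plain parity-check matrices, with redundant rows allowed. Let $\df^*(\cC)$ be the largest fractional distance of any parity-check matrix of $\cC$.

A set $Y\subseteq\cI$ \emph{recovers} $i$ if $c_i=\sum_{h\in Y}c_h$ modulo $2$ for all $\bc\in\cC$. The set $\{i\}$ is allowed. The \emph{smoothness} $q(\cC)$ is the least $q$ such that every position has a random recovering set $Y$ with
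\begin{equation}\label{eq:smooth}
\Pr(h\in Y)\le q/N\qquad\text{for all }h\in\cI .
\end{equation}
This is the notion of Katz and Trevisan~\cite{KT}, applied to all code bits and to decoders that never err on codewords. Note that~\eqref{eq:smooth} implies $\mathbb E|Y|\le q$.

\begin{theorem}\label{thm:lcc}
Every nonzero binary linear code satisfies
\[
\frac23\cdot\frac N{q(\cC)}\le\df^*(\cC)\le\frac N{q(\cC)} .
\]
The lower bound is met by a matrix with at most $N^2+2N$ rows, whose polytope satisfies $\|\bx\|_\infty\le q(\cC)|\bx|/N$.
\end{theorem}

\begin{IEEEproof}
Write $q=q(\cC)$. By Carath\'eodory's theorem, we may assume that the random set for position $i$ takes at most $N+1$ values. For each value $Y$ with $i\notin Y$, take the check $Y\cup\{i\}$. Add a basis of $\cC^\perp$. By~\eqref{eq:cone}, every $\bx\in\cQ$ satisfies $x_i\le\bx(Y)$ for these sets, and the same inequality is trivial when $i\in Y$. Taking expectations gives $x_i\le q|\bx|/N$. The lower bound now follows from Lemma~\ref{lem:basic}(b).

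For the upper bound, apply the minimax theorem at a position $i$ that determines $q$. It gives a probability vector $\by$ on $\cI$ such that
\begin{equation}\label{eq:dual}
\by(Y)\ge q/N\qquad\text{for every $Y$ that recovers $i$.}
\end{equation}
Define $x_h=\min\{\by(Y):Y\text{ recovers }h\}$. Then $\bx\le\by$, so $|\bx|\le1$, while $x_i\ge q/N$.

Let $S$ be the support of any dual codeword, and let $h\in S$. Choose an optimal recovering set for each position of $S\setminus\{h\}$. The symmetric difference of these sets recovers $h$, so $x_h\le\bx(S\setminus\{h\})$. Thus $\bx$ satisfies~\eqref{eq:cone} for every parity-check matrix of $\cC$, and Lemma~\ref{lem:basic}(b) gives $\df\le N/q$.
\end{IEEEproof}

The vector $\bx$ in this proof consists of weighted distances in the coset graph of $\cC^\perp$. Iceland and Samorodnitsky~\cite{IS} used the unweighted graph to study locally correctable codes. The relation between smoothness and local correction is known in essence~\cite{KT,GKST}. We prove the form that we need.

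\begin{lemma}\label{lem:lcc}
(a) Given a word within distance $N/(6q(\cC))$ of a codeword $\bc$, any bit $c_i$ can be found with probability at least $2/3$ by reading at most $6q(\cC)$ positions.

(b) Suppose that a randomized, possibly adaptive, algorithm reads at most $t$ positions and finds $c_i$ with probability greater than $1/2$, for every $i$, every $\bc\in\cC$ and every word within distance $\delta N$ of $\bc$. Then $q(\cC)\le t/\delta$.
\end{lemma}

\begin{IEEEproof}
For (a), the set $Y$ in~\eqref{eq:smooth} has more than $6q(\cC)$ elements with probability at most $1/6$. It meets an error with probability at most $1/6$.

For (b), take $i$ and $\by$ as in~\eqref{eq:dual}, and suppose that $t<\delta q(\cC)$. The set $E=\{h:y_h>1/(\delta N)\}$ has fewer than $\delta N$ elements. Give the algorithm a uniform codeword whose bits in $E$ are replaced by zeros. By~\eqref{eq:dual}, no set of at most $t$ positions outside $E$ recovers $i$. Hence $c_i$ is uniform given everything that the algorithm has read, a contradiction.
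\end{IEEEproof}

So a family of binary linear codes, of any rate, has parity-check matrices with linear fractional distance if and only if it is locally correctable from a constant fraction of errors with a constant number of queries.

For every $R<1$, there is an infinite family of binary linear codes of rate at least $R$ that are locally correctable from a constant fraction of errors with $\exp(O(\sqrt{\log N\log\log N}))$ queries~\cite{KMRS}. This has the following consequence.

\begin{corollary}\label{cor:large}
Let $0<R<1$ and $\epsilon>0$.

(a) There is an infinite family of parity-check matrices with $O(N^2)$ rows, defining codes of rate at least $R$, with $\df\ge N\exp(-O(\sqrt{\log N\log\log N}))$.

(b) There is an infinite family of parity-check matrices with bounded row and column weights, defining codes of rate at least $R$, with $\df\ge N^{1-\epsilon}$.
\end{corollary}

\begin{IEEEproof}
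Part (a) follows from Lemma~\ref{lem:lcc}(b) and Theorem~\ref{thm:lcc}.

For (b), fix one code from~\cite{KMRS} of rate at least $(1+R)/2$, whose length $D\ge16$ and smoothness $q$ satisfy $4\log q/\log D<\epsilon$. Use it as the constituent in Section~\ref{sec:degree}, written out as the parity-check matrix of Theorem~\ref{thm:lcc}. Every point of $\cQ$ then satisfies the hypothesis of Lemma~\ref{lem:mix}. Every nonzero vertex has $\|\bx\|_\infty\ge2/3$, so $\df\ge N^{1-\epsilon}$ for large $N$.
\end{IEEEproof}

The use of a smooth constituent code on an expander is due to Hemenway, Ostrovsky and Wootters~\cite{HOW}.

\emph{Discussion.} Theorem~\ref{thm:merge} with $m=1$, combined with Theorem~\ref{thm:lcc}, gives $q(\cC)=\Omega(\log N)$ at constant rate, a bound of the type proved in~\cite{KT}. We do not know whether Theorem~\ref{thm:merge} is tight. An improvement to $o(N/\log N)$ for $m=1$ would rule out constant-rate binary linear codes that are locally correctable from a constant fraction of errors with $O(\log N)$ queries. To our knowledge, that is an open problem.

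\section{Parity-check matrices with fewer rows than columns}\label{sec:sqrt}

The matrices of Corollary~\ref{cor:large} must have many redundant rows. To see this we combine two known ideas. The absolute values of a real null vector satisfy~\eqref{eq:cone}~\cite{SV}, and a trace argument limits LP certificates in compressed sensing to the square root of the number of measurements~\cite{JN}.

\begin{proposition}\label{prop:sqrt}
Every parity-check matrix with $M<N$ rows has
\[
\df\le1+\sqrt{\frac{(N-1)M}{N-M}} .
\]
If $N=p^2$ with $p$ prime, and $M<N$ is a positive multiple of $p$, then some such matrix has $\df\ge\frac23(1+M/\sqrt N)$.
\end{proposition}

\begin{IEEEproof}
Regard the matrix as a real matrix, and let $\Pi$ be the orthogonal projection onto its kernel. The trace of $\Pi$ is at least $N-M$, so some diagonal entry $\alpha=\Pi_{ii}$ is at least $1-M/N$. Let $\bv$ be column $i$ of $\Pi$. Then $v_i=\alpha$ and $\sum_{h\ne i}v_h^2=\alpha-\alpha^2$. The vector with entries $|v_h|$ satisfies~\eqref{eq:cone}. By Lemma~\ref{lem:basic}(b) and the Cauchy--Schwarz inequality,
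\[
\df\le1+\sqrt{(N-1)(1-\alpha)/\alpha},
\]
which proves the upper bound.

For the lower bound, identify $\cI$ with the affine plane over $\mathbb F_p$, and take as checks the lines in $M/p$ parallel classes. Summing~\eqref{eq:cone} over the lines through a largest coordinate gives $|\bx|\ge(1+M/p)\|\bx\|_\infty$. Lemma~\ref{lem:basic}(b) completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have bounded the fractional distance of every binary linear code of fixed positive rate, for Tanner graphs without hidden variable nodes. First, with neighborhoods of large size $\Delta$ the best possible value is $N^{1-\Theta(1/\log\Delta)}$, up to constant factors. Second, with any number of nodes formed from $m$ checks each it is $O(mN/\log N)$. Third, the best value that plain parity checks give for a code is determined by its smoothness. Fourth, with at most $(1-R)N$ checks the best value has order $\sqrt N$.

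Two questions remain open. One is the true order of the largest fractional distance of a parity-check matrix at constant rate, which lies between $N\exp(-O(\sqrt{\log N\log\log N}))$ and $O(N/\log N)$. The other is whether nodes formed from $\Theta(\log N)$ checks can give linear fractional distance at constant rate. Our bounds do not address hidden state variables, or hierarchies that enforce consistency on more than one bit at a time.

\end{document}
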